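# Trading regret and information in deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Rubin, Shamir and Tishby proposed *control information*, the divergence of a policy from a default random walk, as a regularizer against noisy rewards. We study how far this protection can be improved in layered deterministic MDPs with horizon $H$, a uniform default policy, and $m$ independent samples of each state's bounded reward. Against the best policy of information $I\in[1,H]$, a sharpened form of their argument gives regret $O(\sqrt{HI/m})$. We show that a learner whose own policy uses information at most $J\ge I$ has worst-case regret $\Omega(I\sqrt{H/(mJ)})$, and that beating the earlier rate requires over-fitting. On the directed planar grid with $m\ge3$, the minimax regret has order exactly $(I\sqrt{H/J}+H^{1/4}I^{3/4})/\sqrt m$. On regular trees with $m\ge\log H$ it falls to order $I/\sqrt m$, but only for $J=\Omega(H)$. A debiased form of their INFO-RL algorithm attains these rates. For $I$ above a constant, we construct a mine field on which INFO-RL itself has regret $\Omega(\sqrt{HI/m})$ however its tradeoff parameter is chosen. If also $m=1$ and $I\ge H^{1/3}$, no learner beats that rate on the planar grid.

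## 1 Introduction

An agent that plans from a small sample of rewards tends to choose routes on which it happened to be lucky. Rubin, Shamir and Tishby [10] proposed to counter this by limiting the control information of the policy. They supported the proposal with a PAC-Bayesian bound, and illustrated their INFO-RL algorithm on a grid containing a mine field.

Such a bound limits the gap between the empirical and the true value of a policy. It leaves open how much true value can be obtained, and whether a small gap helps to obtain it. We measure this by the *regret* against the best policy of information $I$, and give the learner a separate information budget $J\ge I$. Throughout, transitions are known and deterministic, every path visits $H$ distinct states, and reward samples are bounded and independent (Section 2).

In Section 3 we show that regret trades against information in the direction opposite to the one suggested by the PAC-Bayesian bound. The rate $\sqrt{HI/m}$ is optimal for $J=I$. Improving it by a large factor $K$ requires order $K^2I$ information, and a gap between empirical and true value that is order $K$ times *larger*. We give an algorithm that attains this tradeoff until it reaches one of two limits, set by the number of samples and by how often two default walks meet.

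In Section 4 we prove that on the directed planar grid the second limit binds every learner. This determines the minimax regret there, up to constants, for all $m\ge3$. Section 5 gives two further lower bounds on grids, for $I$ above a constant. Tuning INFO-RL never improves the earlier rate, and with one sample per state no method improves it once $I$ exceeds a fixed power of $H$.

Sharp rates are known for learning with a KL-regularized objective [6, 13]. There the learner pays the same price for information as its competitor, and the plug-in policy is optimal [6]. Our question arises when information carries no price, which is the setting of the robustness argument in [10]. The closest work on the geometry is that of Arias-Castro et al. [1], who found the threshold $H^{-1/4}$ for detecting a random path in Gaussian noise on the same grid. The same scale governs directed polymers at high temperature [5]. We borrow the second-moment viewpoint of these works, but must choose a policy for arbitrary unknown means and noise laws. Our over-fitting bound uses the Beta-prior fingerprinting identity of Steinke and Ullman [12], and is related in spirit to the necessity of memorization in convex learning [2].

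## 2 Preliminaries

We fix the model and record the rate to be improved. We write $\mathbb E$ for expectation over the sample and $\mathrm E_\pi$ for expectation over a path drawn from $\pi$. Logarithms are natural, and $\asymp$ denotes equality up to constant factors.

### *2.1 Layered environments*

The states form finite disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Each state $s$ before the last layer has $A\ge2$ actions, leading to $A$ distinct states $s_a$ of the next layer. The default policy $\rho$ chooses uniformly.

Each state other than $s_0$ has an unknown reward law on $[0,1]$ with mean $R(s)$. All paths have the same length, so rewards can be shifted into costs without changing the problem. The agent sees $m$ samples $r_1(s),\dots,r_m(s)$ at each state, with average $\hat R(s)$. All samples are independent.

We identify a policy $\pi$ with its distribution over paths $\tau=(s_1,\dots,s_H)$ and allow every such distribution. With $R(\tau)=\sum_tR(s_t)$, and likewise for $\hat R$, the value, empirical value and control information are

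$$V_\pi=\mathrm E_\pi R(\tau),\qquad \hat V_\pi=\mathrm E_\pi\hat R(\tau),\qquad I_\pi=\mathrm D_{\rm KL}[\pi\|\rho]\le H\log A .$$

We repeatedly use the variational inequality

$$\mathrm E_\pi f\le I_\pi+\log \mathrm E_\rho e^{f},\tag{1}$$

in which equality holds for $\pi\propto\rho e^f$. In this setting INFO-RL, run on the empirical rewards, returns $\hat\pi_\beta(\tau)\propto\rho(\tau)e^{\beta\hat R(\tau)}$. By (1), this policy maximizes $\hat V$ among the policies that use no more information than it does. The same is true of the limit $\beta=\infty$.

### *2.2 Regret*

The value-information curve is $V^*(I)=\max\{V_\pi:I_\pi\le I\}$. A *learner* maps the sample to a policy $\hat\pi$. It has *budget* $J$ if $I_{\hat\pi}\le J$ for every sample. Its *regret* is $V^*(I)-\mathbb EV_{\hat\pi}$, and its *gap* is $\mathbb E[\hat V_{\hat\pi}-V_{\hat\pi}]$. For a given environment, let

$$\mathcal R_m(I,J)=\inf_{\text{learners of budget }J}\ \ \sup_{\text{reward laws}}\ \big[V^*(I)-\mathbb EV_{\hat\pi}\big].$$

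We always assume $1\le I\le H$ and $I\le J\le\infty$.

By (1), Jensen's inequality and Hoeffding's lemma, the gap of a learner of budget $J$ is at most $J/\lambda+\lambda H/(8m)$ for every $\lambda>0$. Hence

$$\mathbb E[\hat V_{\hat\pi}-V_{\hat\pi}]\le\sqrt{HJ/(2m)}.\tag{2}$$

This standard estimate [7, 11] is the bound of [10, Theorem 3], taken in expectation and sharpened by using independence across states. It shows that maximizing $\hat V$ with budget $I$ has regret at most $\sqrt{HI/(2m)}$.

## 3 Trading regret and information

Start two independent default walks from states of the same layer, and count the times they occupy the same state in the next $\ell$ steps, stopping at layer $H$. Let $U(\ell)$ be the largest expected count over all starting pairs.

**Theorem 1.** *In every environment of Section 2.1,*

$$\frac1{900}\,\frac I{\sqrt m}\sqrt{\frac HJ}\ \le\ \mathcal R_m(I,J)\ \le\ 125\,\frac I{\sqrt m}\,K,$$

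*where*

$$K=\max\Big\{\sqrt{H/J},\ \sqrt{U(\lceil H/I\rceil)},\ (H/I)^{1/(m+1)}\Big\}.$$

The two sides have the same order whenever the first term of $K$ dominates, up to a constant. Since $U(\ell)\le\ell$, this includes $J=I$. In particular, the order of (2) cannot be improved for budgets in $[1,H]$.

### *3.1 Over-fitting is necessary*

The lower bound in Theorem 1 follows from the next statement, with $G=\sqrt{HJ/(2m)}$ supplied by (2). The guarantee that limits over-fitting therefore also limits what can be learned.

**Theorem 2.** *Let $G\ge\sqrt{HI/(2m)}$. If a learner has gap at most $G$ under all reward laws, then under some reward laws its regret is at least $HI/(1152\,mG)$.*

*Proof.* Draw the means independently from $\mathrm{Beta}(n,n)$, where $\sqrt n=24mG/\sqrt{HI}\ge1$, and use Bernoulli rewards. In this proof $\mathbb E$ also averages over the means.

The posterior mean $\bar R(s)=(n+m\hat R(s))/(2n+m)$ satisfies

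$$2n\big(\bar R(s)-\tfrac12\big)=m\big(\hat R(s)-\bar R(s)\big).$$

Multiply by the probability that $\hat\pi$ visits $s$, sum over $s$ and take expectations. This gives

$$\mathbb EV_{\hat\pi}-\frac H2=\frac m{2n}\,\mathbb E[\hat V_{\hat\pi}-V_{\hat\pi}]\le\frac{mG}{2n}=\frac{\sqrt{HI}}{48\sqrt n}.$$

For the competitor, put $\epsilon_s=\operatorname{sgn}(R(s)-\frac12)$ and $\delta=\sqrt{I/H}$. At state $s$, choose action $a$ with probability

$$\frac1A\Big(1+\frac\delta2(\epsilon_{s_a}-\bar\epsilon)\Big),$$

where $\bar\epsilon$ is the average sign of the successors of $s$. Relative entropy is at most the $\chi^2$ divergence, so each step costs at most $\delta^2$ and the total information is at most $I$.

The state reached in one layer is independent of the means in the next. The expected reward of each step therefore exceeds $\frac12$ by

$$\frac\delta2\Big(1-\frac1A\Big)\mathbb E|X|\ge\frac\delta4\,\mathbb E|X|,\qquad X=R(s)-\tfrac12 .$$

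Hölder's inequality gives, for any bounded nonzero random variable,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{3}$$

Here $\mathbb EX^2=1/(8n+4)\ge1/(12n)$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$, so $\mathbb E|X|\ge1/(6\sqrt n)$. Thus $\mathbb EV^*(I)-H/2\ge\sqrt{HI}/(24\sqrt n)$. The average regret is at least $\sqrt{HI}/(48\sqrt n)=HI/(1152\,mG)$. ∎

### *3.2 A debiased linear recursion*

The idea behind the upper bound is that over-fitting does little harm when it inflates all routes equally. INFO-RL gives a state the weight $e^{\beta\hat R(s)}$, whose mean is inflated by the noise at that state. We use a weight whose mean depends on $R(s)$ alone.

For $u\in\mathbb R^m$, let $e_k(u)$ be the average of all products of $k$ distinct coordinates, with $e_0=1$. Define

$$w(u)=\sum_{k=0}^m\frac{\beta^k}{k!}\,e_k(u).$$

Estimating an exponential term by term is an old device [3]. For $m=1$ it gives the linear weight used in online prediction in [4]. We insert these weights into the linear recursion for deterministic environments [10, 14].

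---

**Algorithm 1** DEBIASED INFO-RL $(I,J)$

1. Set $\gamma=1/(5K)$ and $\beta=\gamma\sqrt m$.
2. At each state, set $w_s=w(1+r_1(s),\dots,1+r_m(s))$.
3. For $\alpha\in(0,1]$, set $Z=1$ on the last layer and compute backwards
$$Z(s)=\frac1A\sum_aw_{s_a}^\alpha Z(s_a),\qquad \pi^\alpha(a|s)=\frac{w_{s_a}^\alpha Z(s_a)}{A\,Z(s)}.$$
4. Return $\hat\pi=\pi^\alpha$ for the largest $\alpha\le1$ with $I_{\pi^\alpha}\le J$.

---

The information of $\pi^\alpha$ is continuous and nondecreasing in $\alpha$, and vanishes as $\alpha\to0$. The last step is therefore a one-dimensional search. The appendix shows that this algorithm attains the upper bound of Theorem 1.

## 4 Grid world example

In the directed grid $\mathcal G_d$, the agent advances one layer per step and adds a vector in $\{-1,1\}^d$ to its lateral position $x_t\in\mathbb Z^d$, starting from $x_0=0$. The planar grid is $\mathcal G_1$.

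Two default walks meet after $t$ steps with probability at most $\big(\binom{2t}t4^{-t}\big)^d\le t^{-d/2}$. Hence $U(\ell)$ is at most $2\sqrt\ell$ for $d=1$, at most $1+\log\ell$ for $d=2$, and at most $3$ for $d\ge3$. On the $A$-ary tree, $U(\ell)\le1$.

**Theorem 3.** *(a) On the planar grid, for $m\ge3$,*

$$\mathcal R_m(I,J)\asymp\frac1{\sqrt m}\Big(I\sqrt{H/J}+H^{1/4}I^{3/4}\Big),$$

*with absolute constants. The lower bound holds for every $m\ge1$.*

*(b) On the $A$-ary tree, and on $\mathcal G_d$ with $d\ge3$, for $m\ge\log H$,*

$$\mathcal R_m(I,J)\asymp\frac I{\sqrt m}\sqrt{\frac H{\min\{J,H\}}},$$

*with constants depending only on $A$.*

For example, take $I=1$ and $m=3$ in the plane. The optimal regret has order $H^{1/4}$, whereas (2) gives $H^{1/2}$. Any learner attaining it needs a budget of order at least $H^{1/2}$. By Theorem 2, its gap has order at least $H^{3/4}$ on some instances.

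We need a standard estimate for the simple random walk $(x_t)$ on $\mathbb Z$.

**Lemma 1.** *There are an integer $\ell_0$ and a constant $C_0\ge1$ with the following property. If $\ell\ge\ell_0$ and $k\ge1$ are integers, $g(0)=0$, and $g$ has Lipschitz constant at most $8/\sqrt\ell$, then*

$$\Pr\big(|x_t-g(t)|<\sqrt\ell\ \text{ for all }t\le k\ell\big)\ge e^{-C_0k}.$$

*Proof.* Suppose the walk starts a block of $\ell$ steps within $\sqrt\ell/2$ of $g$. Add to $g$ this initial offset, reduced linearly to zero over the block. If the walk stays at distance less than $\sqrt\ell/2$ from the new curve, it remains in the required tube and ends within $\sqrt\ell/2$ of $g$.

After translation and diffusive scaling, the new curves lie in the compact set of $9$-Lipschitz functions on $[0,1]$ that vanish at $0$. Cover this set by finitely many open balls of radius $1/4$ centered in it. Each has positive Wiener measure. Donsker's theorem then bounds the success probability of a block below by a positive constant, uniformly for large $\ell$. The Markov property completes the proof. ∎

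*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and the estimates of $U$. Every learner has budget $H\max\{1,\log A\}$, so Theorem 1 also gives the lower bound in (b). In (a) it gives the first term, and the second term when $H<\ell_0$. It remains to prove the second term for $H\ge\ell_0$ and an unrestricted learner.

Put $k=\lfloor\min\{I,H/\ell_0\}\rfloor$ and $\ell=\lfloor H/k\rfloor$. Then $k\asymp I$, $\ell\ge\ell_0$ and $k\ell\ge H/2$. Draw independent fair signs $\epsilon_1,\dots,\epsilon_k$. Use Bernoulli rewards with mean

$$R(t,x)=\tfrac12+\theta\,\epsilon_j\operatorname{sgn}(x)\qquad\text{for }(j-1)\ell<t\le j\ell,\ \ |x|<2\sqrt\ell,$$

and mean $\frac12$ elsewhere, where $\theta=1/(20C_0\sqrt m\,\ell^{3/4})$.

Let $g$ move linearly to $\epsilon_j\sqrt\ell$ during the first quarter of block $j$, and stay there for the rest of the block. Every path in the tube of Lemma 1 has value at least $H/2+\theta k\ell/2$. Conditioning $\rho$ on the tube costs at most $C_0I$ information. Mix this policy, with weight $1/C_0$, with $\rho$, whose value is $H/2$ by symmetry. Convexity of relative entropy gives

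$$V^*(I)\ge\frac H2+\frac{\theta k\ell}{2C_0}.$$

The sign $\epsilon_j$ affects at most $3\ell^{3/2}$ states. Each sample there contributes at most $16\theta^2$ to the relative entropy between the laws of the data under the two signs. By Pinsker's inequality, these laws differ in total variation by at most $5\theta\sqrt m\,\ell^{3/4}=1/(4C_0)$.

The learner's excess value in block $j$ is $\theta\epsilon_j$ times a function of the data bounded by $\ell$ in absolute value. Its mean is therefore at most $\theta\ell/(4C_0)$. The average regret is at least

$$\frac{\theta k\ell}{4C_0}\asymp\frac{H^{1/4}I^{3/4}}{\sqrt m}.\qquad∎$$

## 5 Limits of robustness

Algorithm 1 changes the weights of INFO-RL and uses products of repeated samples. The next two results concern the need for these features. Their constants $c>0$ and $I_0$ depend only on $d$, and their proofs are in the appendix.

The first example is a directed version of the mine field in [10]. A band of noisy, slightly inferior states lies ahead of the agent, and information $I$ suffices to go around it. At small $\beta$ the agent stays too close to the default walk to escape. At larger $\beta$ it is drawn in by lucky samples. No value of $\beta$ avoids both failures.

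**Theorem 4.** *Let $I_0\le I\le H$ and $m\ge1$. There are reward laws on $\mathcal G_d$ for which $V^*(I)=\max_\pi V_\pi$ and, with probability at least $1/2$,*

$$V^*(I)-V_{\hat\pi_\beta}\ge c\sqrt{HI/m}\qquad\text{simultaneously for all }\beta\in[0,\infty].$$

Thus INFO-RL has regret $\Omega(\sqrt{HI/m})$ even if $\beta$ is chosen after seeing both the sample and the true rewards. On $\mathcal G_3$ with $I=I_0$ and $m\ge\log H$, this exceeds the minimax regret by a factor of order $\sqrt H$.

The experiment in [10] uses one sample per state. A single sample cannot tell a region of varied means from a region of noisy rewards, and this can rule out any improvement.

**Theorem 5.** *On $\mathcal G_d$, for $I_0\le I\le H$,*

$$\mathcal R_1(I,\infty)\ge c\min\{\sqrt{HI},\,I^{d+1}\}.$$

*In particular, if also $I\ge H^{1/(2d+1)}$, then $\mathcal R_1(I,J)\asymp\sqrt{HI}$ for every $J\ge I$.*

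In this range a second sample already changes the exponent, since Theorem 1 gives $\mathcal R_2(I,\infty)=O(H^{1/3}I^{2/3})$ on every $\mathcal G_d$.

## 6 Discussion

In the environments studied here, control information gives the correct worst-case order of over-fitting. Keeping it as low as the competitor's, however, can cost a power of the horizon in regret. On the planar grid with three samples, or on a tree with $\log H$ samples, an optimal learner over-fits heavily and corrects for uneven noise.

Some cases remain undetermined. For $m=2$ in the plane, our bounds on the unrestricted regret have orders $H^{1/4}I^{3/4}$ and $H^{1/3}I^{2/3}$. On $\mathcal G_2$ with $m\ge\log H$, they differ by a factor of order at most $\sqrt{1+\log(H/I)}$. We do not know whether $\log H$ samples are needed in Theorem 3(b). Finally, the upper bound relies on the partition function being affine in each sample. It does not cover stochastic transitions, or grids that allow revisits, such as the eight-move grid of [10].

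# Appendix

## *Proof of the upper bound in Theorem 1*

We first establish two propositions, one on the weights and one on partition functions.

**Proposition 6.** *Let $u_1,\dots,u_m\in[1,2]$ be i.i.d. with mean $y$, and let $\beta=\gamma\sqrt m>0$. Put $\bar w=\mathbb Ew(u)$, $\xi=w(u)/\bar w$ and $\xi'=w(2u_1-y,\dots,2u_m-y)/\bar w$. Then:*

*(a) $0\le\beta y-\log\bar w\le(2\gamma)^{m+1}$;*

*(b) $\mathbb E\xi^2$ and $\mathbb E\xi^{-1}$ are at most $e^{2\gamma^2}$;*

*(c) $\mathbb E\xi'=1$ and $\mathbb E\xi'^2\le e^{3\gamma^2}$.*

*Proof.* (a) With $p_m(z)=\sum_{k\le m}z^k/k!$, we have $\bar w=p_m(\beta y)$. For $z\ge0$, the derivative of $z-\log p_m(z)$ is $z^m/(m!\,p_m(z))$, which lies in $[0,z^m/m!]$. Integrate, and use $\beta y\le2\gamma\sqrt m$ and $(m+1)!\ge(m+1)^{(m+1)/2}$.

(b) Write $u_{-i}$ for $u$ without its $i$th coordinate. Then

$$\partial_iw=\frac\beta m\sum_{k=0}^{m-1}\frac{\beta^k}{k!}\,e_k(u_{-i}).$$

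For $k<m$ we have $e_k(u_{-i})\le2e_k(u)$. Indeed, take a uniform $k$-subset and, if it contains $i$, replace $i$ by a random unused index. The result is a uniform subset avoiding $i$, and the product at most doubles.

Thus $0\le\partial_i\log w\le2\beta/m$. The bounded differences inequality [8], in its exponential form, gives

$$\mathbb E\,e^{\lambda(\log w-\mathbb E\log w)}\le e^{\lambda^2m(2\beta/m)^2/8}=e^{\lambda^2\gamma^2/2}.$$

Take $\lambda=2$ and use $\log\bar w\ge\mathbb E\log w$ for the first claim. Multiply the cases $\lambda=\pm1$ for the second.

(c) The variables $z_i=2(u_i-y)$ are centered and have variance at most $1$. Expanding around $y$,

$$\bar w\,\xi'=\sum_{j=0}^m\frac{\beta^j}{j!}\,p_{m-j}(\beta y)\,e_j(z).$$

The $e_j(z)$ are orthogonal, with $\mathbb Ee_j(z)^2\le\binom mj^{-1}$. Hence $\mathbb E\xi'=1$ and

$$\mathbb E\xi'^2\le\sum_{j=0}^m\frac{\beta^{2j}}{j!\,m(m-1)\cdots(m-j+1)}\le\sum_{j\ge0}\frac{(e\gamma^2)^j}{j!}\le e^{3\gamma^2}.$$

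Here we used $m(m-1)\cdots(m-j+1)\ge(m!)^{j/m}\ge(m/e)^j$. ∎

The next proposition is a consequence of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [9]. We include a proof of the case we need.

**Proposition 7.** *Let $f$ be a polynomial that is affine in each variable, with nonnegative coefficients and a positive constant term. Let $u$ have independent coordinates in $[1,2]$, and put $X'=f(2u-\mathbb Eu)$. Then*

$$\mathbb E\log f(u)\ge3\log\mathbb EX'-\log\mathbb EX'^2.$$

*Proof.* For $z\ge0$,

$$\log\frac{1+z^2}2\ge2(z-1)-\frac{z^2-1}2,$$

because the difference vanishes at $1$ and has derivative $(z-1)(z^2-z+2)/(1+z^2)$. So a positive variable $Y$ of mean $1$ satisfies

$$\mathbb E\log\frac{1+Y}2\ge2(\mathbb E\sqrt Y-1)\ge2\log\mathbb E\sqrt Y.$$

Let $\mathbb E_i$ average over $u_i$. For positive functions $g$ of $u=(u_1,\dots,u_n)$, define

$$\mathsf T_ig=\tfrac12(g+\mathbb E_ig),\qquad\mathsf G_ig=e^{\mathbb E_i\log g},\qquad\mathsf M_ig=(\mathbb E_i\sqrt g)^2.$$

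By homogeneity, the last inequality says $\mathsf G_i\mathsf T_ig\ge\mathsf M_ig$. The functional $\mathsf M_n$ is concave, and $\mathsf T_{n-1}\cdots\mathsf T_1$ averages over the other variables. Therefore

$$\mathsf G_n\mathsf T_n\cdots\mathsf T_1g\ge\mathsf M_n\mathsf T_{n-1}\cdots\mathsf T_1g\ge\mathsf T_{n-1}\cdots\mathsf T_1\mathsf M_ng.$$

Induction on $n$ gives $\mathbb E\log(\mathsf T_n\cdots\mathsf T_1g)\ge2\log\mathbb E\sqrt g$.

Take $g=X'$, which is positive since $2u_i-\mathbb Eu_i\ge0$. As $f$ is affine in each variable, $\mathsf T_n\cdots\mathsf T_1g=f(u)$. Hölder's inequality $(\mathbb Eg)^3\le(\mathbb E\sqrt g)^2\,\mathbb Eg^2$ finishes the proof. ∎

We now analyze Algorithm 1. Apply Proposition 6 at each state, with $y=1+R(s)$. Let $w(\tau)$, $\xi(\tau)$ and $\xi'(\tau)$ denote products along a path, and put $h(\tau)=\sum_t\log\bar w_{s_t}$. Then $\log w=h+\log\xi$. Since $H(2\gamma)^{m+1}\le I$,

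$$0\le\beta(H+R(\tau))-h(\tau)\le I.\tag{4}$$

*Step 1: the objective.* Define the concave functional $\Lambda(\pi)=\mathrm E_\pi\log w-I_\pi$. The output $\hat\pi$ maximizes $\Lambda$ subject to $I_\pi\le J$. For $\alpha=1$ this is (1). For $\alpha<1$ we have $I_{\hat\pi}=J$, so $\hat\pi$ maximizes both summands of

$$\Lambda(\pi)=\big(\mathrm E_\pi\log w-I_\pi/\alpha\big)+(1/\alpha-1)I_\pi$$

over the feasible set.

By (1), $\mathrm E_{\hat\pi}h\ge\Lambda(\hat\pi)-\log\mathrm E_\rho\xi$. The variable $\mathrm E_\rho\xi$ has mean $1$, so Jensen's inequality gives

$$\mathbb E\,\mathrm E_{\hat\pi}h\ge\mathbb E\Lambda(\hat\pi).\tag{5}$$

*Step 2: meetings.* Let $N$ count the meetings of two independent default paths in layers $1,\dots,H$. Put $\ell=\lceil H/I\rceil$ and $\zeta=e^{6\gamma^2}-1$. Since $K\ge1$, we have $\zeta\le12\gamma^2$, and so $\zeta U(\ell)\le\frac12$.

On a block of at most $\ell$ steps, expand $\prod_t(1+\zeta\mathbf 1\{s_t=s'_t\})$. By the Markov property its mean is at most $\sum_j(\zeta U(\ell))^j\le2$, from any starting pair. There are at most $\lceil I\rceil$ blocks, so

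$$\mathrm E_{\rho\otimes\rho}\,e^{6\gamma^2N}\le e^{2I}.\tag{6}$$

*Step 3: sets of good paths keep their weight.* Fix a policy $\mu$ with $I_\mu\le I$. For each path $\sigma$, let

$$B_\sigma=\{\tau:h(\tau)\ge h(\sigma)\},\qquad q_\sigma=\rho(B_\sigma),\qquad X_\sigma=\mathrm E_\rho[\mathbf 1_{B_\sigma}\xi].$$

No path repeats a state, so Proposition 7 applies to $X_\sigma$, with $X'_\sigma=\mathrm E_\rho[\mathbf 1_{B_\sigma}\xi']$. We have $\mathbb EX'_\sigma=q_\sigma$. Proposition 6(c), the Cauchy–Schwarz inequality and (6) give

$$\mathbb EX_\sigma'^2\le\mathrm E_{\rho\otimes\rho}\big[\mathbf 1_{B_\sigma\times B_\sigma}\,e^{3\gamma^2N}\big]\le q_\sigma e^I.$$

Therefore $\mathbb E\log X_\sigma\ge2\log q_\sigma-I$.

Since $\rho\{\sigma:q_\sigma\le z\}\le z$ for all $z\ge0$, we have $\mathrm E_\rho q^{-1/2}\le2$. By (1), $\mathrm E_\mu\log(1/q)\le2I+2\log2\le4I$. The random variable

$$D=-\mathrm E_{\sigma\sim\mu}\log X_\sigma$$

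thus has mean at most $9I$. Its negative part is at most $(\log\mathrm E_\rho\xi)_+\le\mathrm E_\rho\xi$, which has mean $1$. Hence

$$\mathbb ED_+\le10I.\tag{7}$$

*Step 4: a feasible policy.* Put $Y=\mathrm E_\rho\xi^2$ and $Y'=\mathrm E_\rho\xi^{-1}$. By Proposition 6(b), both have mean at most $e^{2\gamma^2H}\le e^{J/2}$.

The policy $\nu_\sigma=\rho\mathbf 1_{B_\sigma}\xi/X_\sigma$ has information $I_{\nu_\sigma}=\mathrm E_{\nu_\sigma}\log\xi-\log X_\sigma$. This identity, together with (1) for $f=2\log\xi$, gives

$$\Lambda(\nu_\sigma)\ge h(\sigma)+\log X_\sigma,\qquad I_{\nu_\sigma}\le\log Y-2\log X_\sigma.$$

By convexity of relative entropy, the mixture $\nu=\mathrm E_{\sigma\sim\mu}\nu_\sigma$ satisfies $\Lambda(\nu)\ge\mathrm E_\mu h-D$ and $I_\nu\le\log Y+2D$.

If $\log Y+2D\le J$, then $\nu$ is feasible. Otherwise we use $\mu$, which is always feasible. In that case (1) gives

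$$\Lambda(\mu)\ge\mathrm E_\mu h-2I-\log Y'\ge\mathrm E_\mu h-2I-\log Y'-(\log Y+2D-J).$$

In both cases,

$$\mathrm E_\mu h-\Lambda(\hat\pi)\le2I+2D_++(\log Y-J/2)_++(\log Y'-J/2)_+.$$

Each of the last two terms has mean at most $1$. By (7), the right side has mean at most $24I$. Combining this with (4) and (5),

$$\beta\,(V_\mu-\mathbb EV_{\hat\pi})\le25I.$$

Since $\beta=\sqrt m/(5K)$ and $\mu$ was arbitrary, the upper bound follows. ∎

## *Proofs of Theorems 4 and 5*

Both proofs use the parameters

$$C_1=\max\{200dC_0,\ \ell_0,\ 64\},\qquad\ell=\lceil C_1H/I\rceil,\qquad k=\lceil H/\ell\rceil.$$

We take $I_0\ge C_1$ sufficiently large in terms of $d$. Then

$$C_1\le\ell\le H,\qquad k\le2H/\ell,\qquad k\asymp I,\qquad dC_0k\le I/100.$$

Call an odd time $t$ *late* if $H/2<t<H$. There are at least $H/5$ late times.

A path has a *corner* at an odd time $t<H$ if its first coordinate is the same at times $t-1$ and $t+1$. Given the positions at even times and the other coordinates, $\rho$ passes each corner on either side independently and with equal probability. This remains true after conditioning on any event determined by the positions at even times.

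Given scores on the states and $\delta\in[0,1]$, we may *bias the corners*: choose the side with the higher score with probability $(1+\delta)/2$, leaving ties unbiased. By the chain rule, this adds at most $\delta^2H/2$ information. At each corner it raises the expected score by $\delta/2$ times the absolute difference between the two sides.

*Proof of Theorem 4.* Write $x_t$ for the first coordinate, and put

$$b=\frac{3H}{\sqrt\ell},\qquad L=\frac{b^2}{32H}\asymp I,\qquad\kappa=\frac1{320\sqrt d},\qquad\eta=\frac\kappa4\sqrt{\frac L{mH}}\le\frac1{4\sqrt m}.$$

The mine field consists of the states with $t>H/2$ and $|x_t|\le b$. Rewards are Bernoulli with mean $\frac12-\eta$ inside it, and constantly $\frac12$ outside. Let $T(\tau)$ count the visits to the field, and let $T_\pi=\mathrm E_\pi T$. Then $V_\pi=H/2-\eta T_\pi$.

The tube of Lemma 1 around $g(t)=8t/\sqrt\ell$ avoids the field, and conditioning on it costs at most $I$. Hence $V^*(I)=H/2$. Since $\eta H\asymp\sqrt{HI/m}$, it suffices to show that, with probability at least $1/2$, every $\pi=\hat\pi_\beta$ has $T_\pi\ge\kappa^2H/6$.

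*Small information.* Let $F=\{\max_t|x_t|>b/2\}$. Hoeffding's maximal inequality gives $\rho(F)\le2e^{-4L}$. If $I_\pi\le L$, then (1) with $f=4L\mathbf 1_F$ gives

$$\pi(F)\le\frac{L+\log3}{4L}\le\frac12.$$

So $T_\pi\ge H/4$, whatever the sample.

*Three likely events.* Biasing the corners of $\rho$ with scores $\hat R$ gives empirical value $\hat V_\rho+\delta S$, where $S$ does not depend on $\delta$. It is a sum of independent nonnegative terms, one for each odd layer, each with second moment at most $1/m$.

At a late time, $\rho$ has a corner with both sides in the field with probability at least $1/4$. The difference of the two sample sums there is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$, each of variance $v\ge3/8$. Its fourth moment is at most $6m^2v^2$. By (3), the two empirical means differ by at least $1/(4\sqrt m)$ in expected absolute value. Thus $\mathbb ES\ge H/(160\sqrt m)$ and $\operatorname{Var}S\le H/m$. Also $\operatorname{Var}\hat V_\rho\le H/(4m)$.

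For $j\ge0$, set $L_j=2^jL$, $\lambda_j=(12/\kappa)\sqrt{mL_j/H}$ and

$$W_j=\mathrm E_\rho\exp\Big\{\lambda_j\big(\hat R(\tau)-R(\tau)\big)-\frac{\lambda_j^2\,T(\tau)}{8m}\Big\}.$$

Only the field is noisy, so $\mathbb EW_j\le1$ by Hoeffding's lemma. By the inequalities of Chebyshev and Markov, the events

$$S\ge\frac H{320\sqrt m},\qquad\hat V_\rho\ge V_\rho-2\sqrt{H/m},\qquad\log W_j\le L_j\ \text{ for all }j$$

hold together except with probability $320^2/H+1/16+\sum_je^{-L_j}\le1/2$. Assume that they hold.

*Large information.* Suppose $\pi=\hat\pi_\beta$ has $L_j\le I_\pi<2L_j$. Then $\delta=\sqrt{L_j/(dH)}\le1$, and the corner policy with this bias uses no more information than $\pi$. Hence

$$\hat V_\pi\ge\hat V_\rho+\kappa\sqrt{HL_j/m}.$$

Now $V_\rho\ge V_\pi-\eta H$, and each of $\eta H$ and $2\sqrt{H/m}$ is at most $\frac\kappa4\sqrt{HL_j/m}$. It follows that

$$\hat V_\pi-V_\pi\ge\frac\kappa2\sqrt{HL_j/m}.$$

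On the other hand, (1) applied to the exponent in $W_j$ gives

$$\hat V_\pi-V_\pi\le\frac{3L_j}{\lambda_j}+\frac{\lambda_jT_\pi}{8m}=\sqrt{\frac{HL_j}m}\,\Big(\frac\kappa4+\frac{3T_\pi}{2\kappa H}\Big).$$

Comparing the two bounds yields $T_\pi\ge\kappa^2H/6$. ∎

*Proof of Theorem 5.* For $v\in\{1,\dots,k\}^d$, define

$$g_v(t)=\frac{4\sqrt\ell\,t}H\,v,\qquad\mathcal M_v=\big\{(t,x):t>H/2,\ \|x-g_v(t)\|_\infty<2\sqrt\ell\big\}.$$

Each coordinate of $g_v$ has slope at most $8/\sqrt\ell\le1$. For $t>H/2$, consecutive centers in each coordinate are more than $2\sqrt\ell$ apart. A state therefore belongs to at most $2^d$ of these regions.

Draw $v$ uniformly, and draw independent fair signs $\epsilon_s$. Use Bernoulli rewards with mean $\frac12+\theta\epsilon_s$ in $\mathcal M_v$ and mean $\frac12$ elsewhere, where

$$\theta=\min\Big\{\frac12,\ \frac{(k/2)^d}{128}\sqrt{\frac IH}\Big\}.$$

Given $v$, the single samples are independent fair bits. The data are thus independent of $v$, and

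$$\big|\mathbb E[R(s)\mid\text{data}]-\tfrac12\big|=2\theta^2\Pr(s\in\mathcal M_v)\le2\theta^2(2/k)^d.$$

So the average value of any learner exceeds $H/2$ by at most $2\theta^2(2/k)^dH\le\theta\sqrt{HI}/64$.

For the competitor, condition $\rho$ on $\|x_t-g_v(t)\|_\infty<\sqrt\ell$ at all even times. By Lemma 1, applied to each coordinate, this costs at most $dC_0k\le I/100$. Both sides of every late corner then lie in $\mathcal M_v$, because $\sqrt\ell+2\le2\sqrt\ell$.

Under $\rho$, corners occur independently with probability $1/2$ at each late time. Apply (1) with $f$ equal to minus the number of late corners. It shows that their expected number after conditioning is at least

$$\frac H5\log\frac2{1+e^{-1}}-\frac I{100}\ge\frac H{16}.$$

Bias the corners with scores $R$ and $\delta=\sqrt{I/H}$. The total information stays below $I$. Averaged over the signs, the value before biasing is $H/2$, and each late corner adds $\delta\theta/2$. Hence the average of $V^*(I)$ is at least $H/2+\theta\sqrt{HI}/32$. The average regret is at least

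$$\frac{\theta\sqrt{HI}}{64}\asymp\min\{\sqrt{HI},\,I^{d+1}\}.$$

The last assertion of the theorem follows from (2). ∎
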